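\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amsthm}

\newtheorem{remark}{Remark}
\newtheorem{prop}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{example}{Example}

\newcommand{\E}{{\mathbb E}}
\newcommand{\RR}{\mathbb R}
\newcommand{\Var}{\mathbf{var}}
\newcommand{\Prob}{\mathrm{Prob}}
\newcommand{\cH}{{\mathcal H}}
\newcommand{\cR}{{\mathcal R}}
\newcommand{\cT}{{\mathcal T}}
\newcommand{\cW}{{\mathcal W}}
\newcommand{\bz}{\mathbf z}
\newcommand{\bA}{\mathbf A}
\newcommand{\bE}{\mathbf E}
\newcommand{\bS}{\mathbf S}
\newcommand{\bU}{\mathbf U}
\newcommand{\bV}{\mathbf V}
\newcommand{\bW}{\mathbf W}
\newcommand{\bZ}{\mathbf Z}
\newcommand{\bb}{\mathbf b}
\newcommand{\bn}{\mathbf n}

\numberwithin{equation}{section}

\title{The Price of Consistency for\\ Minimum Error Entropy Criteria}
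\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The minimum error entropy (MEE) algorithm with a large scaling parameter is known to be consistent for regression, even when the noise depends on the input. Its purpose, however, is to improve on least squares when the noise is not Gaussian. We determine how far these two properties can be combined by any algorithm that minimizes a function of the residuals. Suppose such an algorithm converges at rate $m^{-r}$ on well-specified problems. We show that near every noise distribution there is an input-independent noise for which non-Gaussianity reduces its probability of choosing the wrong one of two hypotheses by a factor of essentially at most $m^{1-r}$. For smooth noise we find the exact exponent of the best failure probability. It has a transition from the Fisher information to the reciprocal of the variance. A two-stage algorithm escapes the bound, so the loss is caused by minimizing a single criterion. The proof builds a cycle of residual vectors along which the criterion would have to increase at every step.
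\end{abstract}

\section{Introduction}

The minimum error entropy (MEE) principle selects a predictor whose errors have small entropy \cite{EP, Principe}. Let $\bz=\{(x_i,y_i)\}_{i=1}^m$ be drawn independently from the distribution $\rho$ of a pair $(X,Y)$, let $f_\rho(x)=\E[Y|X=x]$, and let $e(f)=(y_i-f(x_i))_{i=1}^m$ be the residual vector of a function $f$. The usual algorithm minimizes, over a hypothesis space $\cH$, the Parzen estimate of R\'enyi's quadratic entropy
\begin{equation}\label{mee}
\widehat H(e)=-\log\frac1{m^2h}\sum_{i=1}^m\sum_{j=1}^m G\left(\frac{(e_i-e_j)^2}{2h^2}\right),
\end{equation}
where $G$ is a window and $h>0$ a scaling parameter. The reason for using an entropy is that it responds to the whole shape of the noise. When the noise is independent of the input, the accuracy attainable in regression is governed by its Fisher information $I$ \cite{Bickel}, while least squares only reaches $1/\sigma^2\le I$, where $\sigma^2$ is the noise variance. Minimum entropy estimation has been proposed as a way to realize this gain \cite{WTP}.

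Hu, Fan, Wu and Zhou \cite{HFWZ} gave the first consistency theorem for (\ref{mee}). They allow arbitrary dependence between noise and input, and assume $\E|Y|^q<\infty$ for some $q>2$. When $f_\rho\in\cH$ and $h$ grows like a suitable power of $m$, their Theorem 2 gives, with confidence $1-\delta$,
\begin{equation}\label{source}
\Var[f_\bz(X)-f_\rho(X)]\le Cm^{-r}\log\frac2\delta
\end{equation}
for the output $f_\bz$ and some $r>0$. The proof shows that the criterion approaches a least squares criterion as $h\to\infty$, so it exhibits no gain from the shape of the noise. The authors asked what happens for $h\to0$ and for other entropies. In \cite{FHWZ} they showed that $h\to0$ gives consistency for input-independent noise but not in general. Later upper bounds cover regularized, distributed and deep versions of the algorithm \cite{HFWZ2, GHW, KW}.

This leaves a basic question about how far (\ref{source}) can be improved. Could a better entropy, window or scaling rule keep a guarantee of this form and also deliver the gain for which MEE was designed? We answer it for all such choices at once.

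\begin{definition}
An \emph{error criterion} is a Borel function $\Phi:\RR^m\to\RR$. It may also depend on a random seed, drawn once and independently of the sample. The associated algorithm is
\begin{equation}\label{alg}
f_\bz=\arg\min_{f\in\cH}\Phi(e(f)).
\end{equation}
\end{definition}

No continuity, symmetry or invariance is required. The definition covers empirical Shannon and R\'enyi entropies of every order, with any window and with $h$ depending on $m$ and on the residual vector. It also covers correntropy, rank criteria and trimmed least squares. It does not cover procedures tuned on a preliminary fit, and we shall see that this distinction matters.

Our main contribution is a lower bound for every error criterion, together with a criterion that attains it. At moderate confidence the full gain is compatible with a convergence rate $m^{-r}$. At high confidence it is not: once $\delta$ is a large negative power of $m$, almost all of the gain is lost.

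The closest earlier negative results are of two kinds. The first concerns particular families of criteria. Besides the counterexample in \cite{FHWZ}, Feng and Wu \cite{FW} showed that robust losses with a fixed scale cannot learn the regression function for all distributions. Expected losses minimized by the mean are Bregman losses \cite{Savage, BGW}, which leaves essentially the square among losses of the residual; see \cite{DJLX} for a recent result on radial losses. These are statements about population risks. They do not restrict a criterion that changes with $m$ on the scale of the sampling error. The second kind consists of change-of-measure bounds, such as those of Bahadur \cite{Bahadur} and Brown and Low \cite{BL}. They apply to all estimators, whereas the bound proved here is false for general estimators. We know of no earlier bound that separates the whole class (\ref{alg}) from general algorithms in this way.

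\section{Main Results on Lower Bounds and Exact Exponents}\label{main}

Throughout the paper we fix $2\le q<\infty$ and $M>0$. We write $\|\cdot\|_q$ for the $L^q$ norm of a random variable. Bold letters such as $(\bW,\bS)$ denote the vectors formed by $m$ independent copies of $(W,S)$. The letters $Z,Z'$ denote standard Gaussian variables, independent of each other and of the other variables present.

Consider a pair $(W,S)$ with $\E[W|S]=0$, $\E S=0$ and $0<\Var[S]<\infty$. It defines the regression problem
$$X=S,\qquad Y=W,\qquad \cH=\{x\mapsto0,\ x\mapsto -x\}.$$
Here $f_\rho=0\in\cH$. The true hypothesis has residual vector $\bW$. The wrong one has residual vector $\bW+\bS$ and error $\Var[S]$. We call $W$ the noise and $S$ the signal.

\begin{definition}
The \emph{failure probability} of $\Phi$ on the problem $(W,S)$ is
$$p_\Phi(W,S)=\Prob\{\Phi(\bW+\bS)\le\Phi(\bW)\}.$$
Let $\cT$ be the set of problems with $\|W\|_q\le M$, $\Var[S]\le M^2$ and $\|S\|_\infty^2\le6\Var[S]$. The \emph{risk} of $\Phi$ is
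$$\cR(\Phi)=\sup_{(W,S)\in\cT}\Var[S]\,p_\Phi(W,S).$$
\end{definition}

Thus $\cR(\Phi)$ is the largest expected error of (\ref{alg}), with ties counted as failures, on a small family of well-specified problems. In these problems the distribution of the noise may depend on the input. A bound on $\cR(\Phi)$ is much weaker than the guarantee in \cite{HFWZ}. For instance, if $q\ge4$ and $r<2/3$, integrating the bound in Theorem 2 of \cite{HFWZ} gives $\cR(\widehat H)=O(m^{-r})$ for the Gaussian window and a suitable $h$.

We measure the gain over least squares on the problems $(W,\sqrt\gamma Z)$. These are linear regression problems with Gaussian input and with noise \emph{independent} of the input. For Gaussian noise of variance $\sigma^2$ and $1/m\ll\gamma\ll1$, least squares fails with probability $\exp\{-(1+o(1))m\gamma/(8\sigma^2)\}$. For other noise one hopes to replace $1/\sigma^2$ by $I$. Our first result limits this hope. It is proved in Section \ref{proofs}, as are the other results of this section.

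\begin{theorem}\label{lower}
Let $A$ have mean zero, variance $\sigma^2>0$ and $\|A\|_q<M$, and let $0<\eta\le1$. There are a bounded function $\psi$ with $\E\psi(A)=0$ and a constant $C$, depending only on $q,M,\eta$ and the distribution of $A$, with the following property. Put
\begin{equation}\label{family}
W_u=A-u\psi(A)+\sqrt u\,Z',\qquad u>0.
\end{equation}
Let $m\ge C$, let $\Phi$ be any error criterion, and let $\gamma>0$ satisfy
$$\bar s:=\gamma+\cR(\Phi)\log^2m\le\frac1{C\log m}.$$
Then for some $0<u\le C\bar s$,
\begin{equation}\label{lowerbd}
p_\Phi(W_u,\sqrt\gamma Z)\ge\frac{\gamma}{C\bar s}\,\exp\left\{-(1+\eta)\frac{m\gamma}{8\sigma^2}\right\}.
\end{equation}
If $A$ is bounded, $\psi(A)$ can be taken to be a constant multiple of $A$.
\end{theorem}

The exponent in (\ref{lowerbd}) depends on the noise only through its variance. If $\cR(\Phi)\le m^{-r}$ with $r\le1$ and $\gamma\ge1/m$, the factor in front is at least of order $m^{-(1-r)}/\log^2m$.

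\begin{remark}
The input $Z$ is unbounded only for convenience. Clipping it at a level $t$ changes a failure probability by at most $m\,\Prob\{|Z|>t\}$. So the theorem also holds with bounded hypotheses, as used in \cite{HFWZ}.
\end{remark}

We next show that the bound is sharp. Call $A$ \emph{regular} if it is sub-Gaussian with mean zero and has a density $e^{-\phi}$, where $\phi\in C^3(\RR)$ and $\phi'',\phi'''$ are bounded. A centered bounded variable plus an independent centered Gaussian is an example. The Fisher information $I=\E\phi'(A)^2=\E\phi''(A)$ exceeds $1/\sigma^2$ unless $A$ is Gaussian. Let $\cW_m$ be the shrinking neighborhood of $A$ consisting of the mean zero noises $W=A+P$ with $\E\exp\{P^2\log m\}\le2$. The perturbation $P$ may depend on $A$.

Let $\hat v(e)=\frac1{m-1}\sum_i(e_i-\bar e)^2$ be the sample variance. Given a criterion $\Psi$ and $\epsilon>0$, we shall compare (\ref{alg}) with the two-stage algorithm
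\begin{equation}\label{twostage}
\widetilde f_\bz=\arg\min\Big\{\Psi(e(f)):\ f\in\cH,\ \hat v(e(f))\le\min_{g\in\cH}\hat v(e(g))+\epsilon\Big\}.
\end{equation}
Its failure probability is the probability that the wrong hypothesis is a minimizer, and its risk is defined as before.

\begin{theorem}\label{exact}
Let $A$ be regular with $\|A\|_q<M$. Let $0<r<1$, $\tau>0$ and $\gamma=\tau(\log m)/m$. Then, as $m\to\infty$,
\begin{equation}\label{exactbd}
\inf_{\Phi:\ \cR(\Phi)\le m^{-r}}\ \sup_{W\in\cW_m}p_\Phi(W,\sqrt\gamma Z)
=m^{-\min\left\{\frac{\tau I}8,\ 1-r+\frac\tau{8\sigma^2}\right\}+o(1)}.
\end{equation}
Without the constraint on the risk, the value is $m^{-\tau I/8+o(1)}$. Moreover, an algorithm of the form (\ref{twostage}) has both risk at most $m^{-r}$ and failure probability at most $m^{-\tau I/8+o(1)}$ on $\cW_m$.
\end{theorem}

For non-Gaussian noise there is therefore a transition at $\tau=8(1-r)/(I-\sigma^{-2})$. Below it, consistency costs nothing in the exponent. Above it, every error criterion is worse than the two-stage algorithm by a power of $m$, and this power grows without bound with $\tau$. The optimal criterion rounds the sample variance to a randomly shifted grid and uses the shape of the residuals only to break ties.

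The main tool for Theorem \ref{lower} is a converse of the comparison theorem of \cite{HFWZ}. There, closeness of the criterion to the variance is shown to be sufficient for consistency. We show that ranking residuals by their variance is necessary, with an explicit bound.

\begin{theorem}\label{compare}
Let $U,V$ be mean zero variables on one probability space, with $|V-U|\le B$ and $\Delta=\Var[V]-\Var[U]>0$. Assume $\|V\|_q+10B+4\sqrt\Delta\le M$, and put $N=333(1+B^2/\Delta)$. Then every error criterion satisfies
\begin{align*}
\Prob\{\Phi(\bV)\le\Phi(\bU)\}
&\le N\sup\Big\{p_\Phi(W,S):(W,S)\in\cT,\ \Var[S]\ge\frac\Delta{3N}\Big\}\\
&\le\frac{3N^2}\Delta\,\cR(\Phi).
\end{align*}
\end{theorem}

\begin{remark}
If $\Phi$ is invariant under translations, as (\ref{mee}) is, we may take for $U$ and $V$ the centered errors of two bounded functions $f$ and $g$, neither of which need be close to $f_\rho$. Then $\Delta=\Var[g(X)-f_\rho(X)]-\Var[f(X)-f_\rho(X)]$. Suppose (\ref{source}) holds on $\cT$. Then $g$ is preferred to $f$ with probability at most $2N\exp\{-\Delta m^r/(3CN)\}$. This is small once $\Delta$ exceeds $Bm^{-r/2}+m^{-r}$ by a logarithmic factor. So a guarantee on well-specified problems forces one on misspecified problems, for the same algorithm.
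\end{remark}

We end this section with a corollary in the format of (\ref{source}) and an example involving the criterion (\ref{mee}) itself.

\begin{corollary}\label{confidence}
Let $A$ be as in Theorem \ref{lower}, let $c_*,d,\nu>0$, and let $\cR(\Phi_m)=O(m^{-r})$ with $0<r\le1$. Put $\delta=m^{-\nu}$. Suppose that for all large $m$, on every problem $(W,\sqrt\gamma Z)$ with $\gamma>0$ and $\|W-A\|_q\le d$, with confidence $1-\delta$ all minimizers of $\Phi_m$ satisfy
$$\Var[f_\bz(X)-f_\rho(X)]\le\frac{c_*}m\log\frac2\delta .$$
Then $c_*\ge8\sigma^2\left(1-\frac{1-r}\nu\right)$.
\end{corollary}

As $\nu$ grows this approaches $8\sigma^2$, the constant of least squares under Gaussian noise, however large the Fisher information of $A$ may be.

\begin{example}\label{clusters}
Let $M>1$, $0<r<1$ and $\gamma=\tau(\log m)/m$ with $\tau>0$. Consider the two-cluster noises $W=\lambda A+\sqrt uZ'$, where $A$ is a uniform random sign, $|\lambda-1|\le m^{-r/2}$ and $0<u\le m^{-r/2}$. The criterion (\ref{mee}) with $G(t)=(1-t)_+$ and $h=1/\sqrt2$ fails on all the problems $(W,\sqrt\gamma Z)$ with probability $O(\exp\{-cm^{r/2}\})$ for some $c>0$. Among criteria with $\cR(\Phi)\le m^{-r}$, the best worst-case failure probability on these problems is $m^{-(1-r)-\tau/8+o(1)}$.
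\end{example}

\section{Technical Difficulties and the Construction of a Cycle}\label{cycle}

Two difficulties arise in proving Theorem \ref{lower}. An error criterion has no analytic structure, so nothing can be expanded. In addition, a change of measure alone cannot give the bound, since (\ref{twostage}) violates it. What distinguishes (\ref{alg}) is that it ranks all residual vectors transitively. On pairs of hypotheses, (\ref{twostage}) is a lexicographic semiorder, the standard example of an intransitive preference \cite{Tversky}.

We exploit transitivity by building a cycle of residual vectors. One half consists of problems from $\cT$ and raises the variance. The other half consists of problems with independent noise, observed on the atypical samples for which adding the signal lowers the variance. A criterion cannot increase all the way around, so it fails at some step. The work lies in closing the cycle exactly, since a discontinuous criterion permits no approximation.

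\subsection{A path with linearly increasing variance}

The variance need not be monotone on the segment from $U$ to $V$. We replace the segment by a spiral that uses one extra random direction.

\begin{lemma}\label{path}
Let $U,V$ have mean zero and finite variance, with $|V-U|\le B$ and $\Delta=\E V^2-\E U^2>0$. Let $\zeta$ be an independent uniform random sign. There are linear combinations $U(t)$ of $U,V,\zeta$, for $0\le t\le1$, such that
$$U(0)=U+\sqrt{\Delta/2}\,\zeta,\qquad U(1)=V,\qquad \E U(t)^2=\E U^2+(1+t)\Delta/2,$$
and $\|U(t)-U(t')\|_\infty\le(10B+2\sqrt\Delta)|t-t'|$.
\end{lemma}

\begin{proof}
Put $d=\|V-U\|_2\in(0,B]$, $F=(V-U)/d$, $x_0=\E[UF]$ and $x_1=x_0+d$. With $U_\perp=U-x_0F$ we have $V=U_\perp+x_1F$, and $U_\perp,F,\zeta$ are orthogonal. Hence $\Delta=x_1^2-x_0^2=d(x_0+x_1)$, which gives $x_1>|x_0|$. Define
$$\ell(t)=\sqrt{x_0^2+(1+t)\Delta/2},\qquad \ell_0=\ell(0),\qquad \vartheta=\arccos(x_0/\ell_0)\in(0,\pi),$$
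$$x(t)=\ell(t)\cos((1-t)\vartheta),\qquad y(t)=\ell(t)\sin((1-t)\vartheta).$$
Then $U(t)=U_\perp+x(t)F+y(t)\zeta$ has the required endpoints and second moments.

Since $\ell_0^2=(x_0^2+x_1^2)/2$, we have $\ell_0\le\ell(t)\le x_1\le\sqrt2\,\ell_0$ and $x_0+x_1\le2\ell_0$. Thus $0\le\ell'=\Delta/(4\ell)\le d/2$. The inequality $1-\cos\vartheta\ge2\vartheta^2/\pi^2$ and the bound $\ell_0(1-\cos\vartheta)=\ell_0-x_0\le d$ give
$$x_1\vartheta^2\le\pi^2d/\sqrt2\le7d,\qquad (x_1\vartheta)^2\le7dx_1=\tfrac72(\Delta+d^2).$$
Consequently
$$|x'|\le\frac d2+x_1\vartheta^2\le\frac{15}2d,\qquad |y'|\le\frac d2+x_1\vartheta\le\frac52d+2\sqrt\Delta .$$
As $\|F\|_\infty\le B/d$ and $d\le B$, the Lipschitz bound follows.
\end{proof}

\subsection{The ascending half}

The increments of this path are not signals of regression problems, because the condition $\E[W|S]=0$ is much stronger than orthogonality. For a mean zero $W$ and a two-valued $S$, however, the two conditions coincide. We therefore follow the path by steps of size $\pm a$. The rounding error is kept uniform and independent of the path by subtractive dithering, a standard device in quantization \cite{GS}. A last step removes the rounding error exactly.

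\begin{prop}\label{ascend}
Let $U,V,B,\Delta$ be as in Lemma \ref{path}. Put $n=\lceil330(1+B^2/\Delta)\rceil$ and $a=\sqrt{\Delta/(2n+1)}$. On an extension of the probability space there are mean zero variables
$$U=Y_{-1},\ Y_0,\ \ldots,\ Y_n,\ Y_{n+1}=V$$
such that, for $0\le k\le n+1$, the increment $S_k=Y_k-Y_{k-1}$ satisfies
$$\E[Y_{k-1}|S_k]=0,\qquad \tfrac23a^2\le\Var[S_k]\le\Delta,\qquad \|S_k\|_\infty^2\le6\Var[S_k],$$
and $|Y_{k-1}-V|\le10B+4\sqrt\Delta$.
\end{prop}

\begin{proof}
The choice of $n$ gives $a\le\sqrt\Delta/25$ and $aB\le\Delta/25$.

We first prepare the last step. Put $D=V-U$ and $c=\E[VD]=(\Delta+\E D^2)/2$. Given $(U,V)$, draw $R$ from the density
$$\frac1{2a}\left(1+\frac{2tD}c\right),\qquad -a\le t\le a .$$
This function is positive because $|2tD/c|\le4aB/\Delta<1$. Since $\E D=0$, the variable $R$ is uniform on $[-a,a]$, and
\begin{equation}\label{tilt}
\E[V|R=t]=\E[V(1+2tD/c)]=2t .
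\end{equation}
So $V^\circ=V-R$ has mean zero and second moment $\E V^2-4a^2/3+a^2/3=\E U^2+2na^2$.

Apply Lemma \ref{path} to $U$ and $V^\circ$, with $\zeta$ independent of $(U,V,R)$, and put $U_k=U(k/n)$. The Lipschitz constant of the path is at most $10(B+a)+2\sqrt\Delta\le L:=10B+3\sqrt\Delta$. Moreover $L^2\le109(B^2+\Delta)\le n\Delta/3\le n^2a^2$. Therefore
\begin{equation}\label{grid}
|U_k-U_{k-1}|\le a,\qquad \E U_k^2-\E U_{k-1}^2=a^2,\qquad 1\le k\le n .
\end{equation}

Let $\xi_0$ be uniform on $[-a,a)$ and independent of $(U,V,R,\zeta)$. For $1\le k\le n$ define recursively
$$t_k=\xi_{k-1}-(U_k-U_{k-1})\in[-2a,2a),\qquad
\xi_k=\begin{cases}t_k+a,&t_k<0,\\ t_k-a,&t_k\ge0.\end{cases}$$
Given $(U,V,R,\zeta)$, the map $\xi_{k-1}\mapsto\xi_k$ is a translation of $[-a,a)$ modulo $2a$. Hence each $\xi_k$ is uniform on $[-a,a)$ and independent of $(U,V,R,\zeta)$. Set $Y_k=U_k+\xi_k$ for $0\le k\le n$. Then $\E Y_k=0$, $\E Y_k^2=\E U_k^2+a^2/3$, and $|Y_k-V|\le L+2a\le10B+4\sqrt\Delta$. There are three kinds of increments.

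The first, $S_0=\sqrt n\,a\zeta+\xi_0$, is independent of $U$. Its variance is $(n+\frac13)a^2$, and $\|S_0\|_\infty^2\le2(n+1)a^2$.

For $1\le k\le n$ we have $S_k=\xi_k-t_k\in\{-a,a\}$. By (\ref{grid}),
$$2\E[Y_{k-1}S_k]=\E Y_k^2-\E Y_{k-1}^2-a^2=0 .$$
Every function of $S_k$ is affine and $\E Y_{k-1}=0$, so $\E[Y_{k-1}|S_k]=0$.

Finally, $Y_n=V-R+\xi_n$ and $S_{n+1}=R-\xi_n$. This increment has variance $2a^2/3$ and is bounded by $2a$. Since $\xi_n$ is independent of $(V,R)$, (\ref{tilt}) gives $\E[Y_n|R,\xi_n]=R+\xi_n$. The variables $R$ and $-\xi_n$ are independent and identically distributed, so their difference has conditional mean zero given their sum. Thus $\E[Y_n|S_{n+1}]=0$.

In each case the stated bounds on $S_k$ hold.
\end{proof}

\subsection{The descending half}

We now move along the family (\ref{family}) by adding Gaussian signals. In $m-1$ directions they have their true distribution. In the remaining direction we steer them. The steered coordinate is confined to a short interval at all steps simultaneously, which is what produces the sharp factor in (\ref{lowerbd}).

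\begin{prop}\label{descend}
Let $A$ and $\psi(A)$ have mean zero, and let $W_u$ be given by (\ref{family}). Let $\gamma>0$, let $K$ be a positive even integer, and put
$$s=K\gamma,\qquad V=W_s,\qquad U=V-s\psi(A)+\sqrt sZ .$$
Let $\bb=(\psi(A_i))_{i=1}^m$, and let $\Lambda$ satisfy $\Prob\{|\bb|>\Lambda\}\le1/8$, where $|\cdot|$ is the Euclidean norm. Then for every error criterion,
$$\sum_{k=0}^{K-1}p_\Phi(W_{s+k\gamma},\sqrt\gamma Z)\ge
e^{-14-(\Lambda\sqrt\gamma+3)^2/2}\left(\Prob\{\Phi(\bU)<\Phi(\bV)\}-\frac14\right).$$
\end{prop}

\begin{proof}
Let $\bn=\bb/|\bb|$, or a fixed unit vector if $\bb=0$. Let $Q$ be the orthogonal projection onto $\bn^\perp$. Take standard Gaussian vectors $\bZ',\bZ_1,\ldots,\bZ_K$ in $\RR^m$, a standard Gaussian variable $\theta$, and $\omega$ uniform on $[-1,1]$. These are mutually independent and independent of $\bA$ and of the seed of $\Phi$. For $1\le k\le K$ define
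$$\beta_k=-\sqrt\gamma\,|\bb|+\frac\theta{\sqrt K}+(-1)^k\omega,$$
$$\bE_0=\bA-s\bb+\sqrt s\,\bZ',\qquad \bE_k=\bE_{k-1}+\sqrt\gamma\,(Q\bZ_k+\beta_k\bn).$$
Since $K$ is even, $\bE_K=\bE_0-s\bb+\sqrt s\,\bZ$ with $\bZ=\theta\bn+K^{-1/2}\sum_kQ\bZ_k$. Given $(\bA,\bZ')$, the vector $\bZ$ is standard Gaussian. So $(\bE_0,\bE_K)$ has exactly the distribution of $(\bV,\bU)$.

Put $g=\langle\bZ',\bn\rangle$ and $\Omega=\{|\bb|\le\Lambda,\ |g|\le2,\ |\theta|\le2\}$. Then $\Prob(\Omega)\ge3/4$. If $\Phi(\bE_K)<\Phi(\bE_0)$, the criterion decreases at some step. Hence
\begin{equation}\label{somestep}
\Prob\{\Phi(\bU)<\Phi(\bV)\}-\frac14\le\sum_{k=0}^{K-1}\Prob\big(\Omega\cap\{\Phi(\bE_{k+1})<\Phi(\bE_k)\}\big).
\end{equation}

Fix $k$, put $u=s+k\gamma\in[s,2s]$, and condition on a value of $\bA$ with $|\bb|\le\Lambda$. We can write
$$\bE_k=\bA-u\bb+\sqrt u\,(\mathbf H+\alpha\bn),\qquad \bE_{k+1}-\bE_k=\sqrt\gamma\,(Q\bZ_{k+1}+\beta_{k+1}\bn),$$
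where
$$\sqrt u\,\mathbf H=Q\Big(\sqrt s\,\bZ'+\sqrt\gamma\sum_{j=1}^k\bZ_j\Big),\qquad
\sqrt u\,\alpha=\sqrt s\,g+\sqrt\gamma\Big(\frac{k\theta}{\sqrt K}+\omega\sum_{j=1}^k(-1)^j\Big).$$
The vectors $\mathbf H$ and $Q\bZ_{k+1}$ are independent standard Gaussian vectors in $\bn^\perp$, and they are independent of $(\alpha,\beta_{k+1})$. If $(\alpha,\beta_{k+1})$ were standard Gaussian in $\RR^2$, then $(\bE_k,\bE_{k+1})$ would have the conditional distribution of the two residual vectors of the problem $(W_u,\sqrt\gamma Z)$. So we only need to compare two densities in the plane.

Given $\theta$, the variable $\beta_{k+1}$ is uniform on an interval of length $2$. Given $(\theta,\omega)$, the variable $\alpha$ is Gaussian with variance $s/u\ge1/2$. Thus the density of $(\alpha,\beta_{k+1})$ is at most $1/(2\sqrt\pi)$. On $\Omega$ we have $|\alpha|\le5$ and $|\beta_{k+1}|\le\Lambda\sqrt\gamma+3$. On this rectangle the ratio of that density to the standard Gaussian density is at most
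$$\sqrt\pi\,e^{25/2+(\Lambda\sqrt\gamma+3)^2/2}\le e^{14+(\Lambda\sqrt\gamma+3)^2/2}.$$
Integrating over $\bA$ and the seed, we bound the $k$th term in (\ref{somestep}) by this quantity times $p_\Phi(W_u,\sqrt\gamma Z)$.
\end{proof}

\section{Failure Probability Estimates}

This section provides the estimates that match the lower bound. For a problem $(W,S)$ write $T=\hat v(\bW+\bS)-\hat v(\bW)$.

\begin{lemma}\label{variance}
(a) For $(W,S)\in\cT$ and $\epsilon>0$,
$$\Var[S]\,\Prob\{T\le\epsilon\}\le\max\{2\epsilon,\ 864M^2/m\}.$$

(b) Let $W$ have mean zero and variance $\sigma_W^2>0$, with $\E\exp\{W^2/(L\sigma_W^2)\}\le2$, and let $S=\sqrt\gamma Z$. For $0<\eta<1$ there is $C=C(L,\eta)$ such that, if $m\ge C$ and $\gamma\le\sigma_W^2/C$,
$$\E\exp\left\{-\frac{(m-1)T}{4\sigma_W^2}\right\}\le\exp\left\{-(1-\eta)\frac{m\gamma}{8\sigma_W^2}\right\}.$$
\end{lemma}

\begin{proof}
(a) Put $v=\Var[S]$. The variable $T$ is a U-statistic with mean $v$ and kernel $(S-S')[W-W'+(S-S')/2]$. The second moment of the kernel is at most $18M^2\|S\|_\infty^2\le108M^2v$. The variance of a U-statistic of order two is at most $2/m$ times that of its kernel \cite{Hoeffding}, so $\Var[T]\le216M^2v/m$. For $v\ge2\epsilon$, Chebyshev's inequality gives $\Prob\{T\le\epsilon\}\le864M^2/(mv)$. For $v<2\epsilon$ the claim is immediate.

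(b) For $w\in\RR$ and $\mu\ge0$,
$$\E e^{-\mu(2\sqrt\gamma wZ+\gamma Z^2)}=(1+2\mu\gamma)^{-1/2}\exp\left\{\frac{2\mu^2\gamma w^2}{1+2\mu\gamma}\right\}.$$
Condition on $\bW$ and use this identity with $\mu=1/(4\sigma_W^2)$ in an orthonormal basis of the vectors with sum zero. With $x=\gamma/(8\sigma_W^2)$, the expectation to be bounded is at most
$$(1+4x)^{-(m-1)/2}\big(\E e^{xW^2/\sigma_W^2}\big)^m .$$
If $Lx\le1$, the exponential series gives $\E e^{xW^2/\sigma_W^2}\le1+x+L^2x^2$. Since $\log(1+4x)\ge4x-8x^2$, the logarithm of the last display is at most $-mx\,(1-2/m-(4+L^2)x)$. This proves (b).
\end{proof}

Given a criterion $\Psi$, a number $\epsilon>0$ and an independent seed $\Theta$ uniform on $[0,1]$, define the \emph{rounded criterion}
\begin{equation}\label{rounded}
\Phi_{\Psi,\epsilon}(e)=\left\lfloor\frac{\hat v(e)}\epsilon+\Theta\right\rfloor+\frac14\arctan\Psi(e).
\end{equation}
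The second term varies by less than $1$, so it only breaks ties in the first. In particular, on every hypothesis space, a minimizer of (\ref{rounded}) minimizes the sample variance up to $\epsilon$.

\begin{prop}\label{upper}
Both $\Phi_{\Psi,\epsilon}$ and algorithm (\ref{twostage}) have risk at most $\max\{2\epsilon,864M^2/m\}$. Under the assumptions of Lemma \ref{variance}(b),
$$p_{\Phi_{\Psi,\epsilon}}(W,\sqrt\gamma Z)\le p_\Psi(W,\sqrt\gamma Z)+\frac{8\sigma_W^2}{m\epsilon}\exp\left\{-(1-\eta)\frac{m\gamma}{8\sigma_W^2}\right\},$$
while (\ref{twostage}) fails with probability at most $p_\Psi(W,\sqrt\gamma Z)+\exp\{-(m-1)\epsilon/(4\sigma_W^2)\}$.
\end{prop}

\begin{proof}
Neither algorithm fails when $T>\epsilon$, so the risk bound follows from Lemma \ref{variance}(a).

Suppose $\Psi$ does not fail. Then $\Phi_{\Psi,\epsilon}$ fails only if the integer part in (\ref{rounded}) is smaller at $\bW+\bS$ than at $\bW$. Given the sample, the probability of this event is at most
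$$\frac{\max\{-T,0\}}\epsilon\le\frac{4\sigma_W^2}{(m-1)\epsilon}\exp\left\{-\frac{(m-1)T}{4\sigma_W^2}\right\}.$$
Taking expectations and using Lemma \ref{variance}(b) gives the first estimate. If $\Psi$ does not fail, (\ref{twostage}) fails only when $T<-\epsilon$. Markov's inequality and the same lemma give the second estimate.
\end{proof}

\begin{remark}
The perturbation of $A$ in Theorem \ref{lower} cannot be omitted in general. Let $A$ be a uniform random sign. Define $\Phi(e)=\hat v(e)-\epsilon$ if the coordinates of $e$ take at most two values, and $\Phi(e)=\hat v(e)$ otherwise. By Lemma \ref{variance}, this criterion obeys the risk bound of Proposition \ref{upper}. Yet for large $m$ and small $\gamma$ it fails on $(A,\sqrt\gamma Z)$ with probability at most $e^{-(m-1)\epsilon/4}$.
\end{remark}

The last estimate is the classical moderate deviation calculation for the likelihood ratio. We include it in the form we need.

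\begin{lemma}\label{likelihood}
Let $A$ be regular and $\gamma=\tau(\log m)/m$. The criterion $\Psi(e)=\sum_i\phi(e_i-\bar e)$ satisfies
$$\sup_{W\in\cW_m}p_\Psi(W,\sqrt\gamma Z)\le m^{-\tau I/8+o(1)},$$
and $\inf_\Phi p_\Phi(A,\sqrt\gamma Z)\ge m^{-\tau I/8-o(1)}$, where the infimum is over all error criteria.
\end{lemma}

\begin{proof}
Write $o_*(1)$ for a random quantity whose absolute value exceeds any fixed $\iota>0$ with probability $O(m^{-j})$ for every $j$, uniformly over $\cW_m$. By the Marcinkiewicz--Zygmund inequality, the average of $m$ copies of a fixed variable with all moments finite differs from its mean by $o_*(1)$. For $W=A+P\in\cW_m$, Markov's inequality gives $\Prob\{\sum_iP_i^2>\iota m\}\le(2m^{-\iota})^m$.

Put $\widetilde W_i=W_i-\bar W$ and $\widetilde Z_i=Z_i-\bar Z$. The facts above give $\frac1m\sum_i(\widetilde W_i-A_i)^2=o_*(1)$. Since $\phi'$ and $\phi''$ are Lipschitz, the Cauchy--Schwarz inequality yields
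$$\frac1m\sum_i\phi'(\widetilde W_i)^2=I+o_*(1),\qquad \frac1m\sum_i\phi''(\widetilde W_i)\widetilde Z_i^2=I+o_*(1).$$
As $\phi'''$ is bounded and $\gamma\to0$, Taylor's formula gives
\begin{equation}\label{taylor}
\Psi(\bW+\sqrt\gamma\,\bZ)-\Psi(\bW)=\sqrt\gamma\sum_i\phi'(\widetilde W_i)\widetilde Z_i+m\gamma\Big(\frac I2+o_*(1)\Big).
\end{equation}
Given $\bW$, the first term is a centered Gaussian variable with variance at most $m\gamma(I+o_*(1))$. So for each small $\iota>0$ and each $j$, the failure probability is at most $\exp\{-m\gamma(I/2-\iota)^2/(2(I+\iota))\}+O(m^{-j})$. This proves the first claim.

For the second claim, test the model $Y=A$ against $Y=A-\sqrt\gamma Z$, with $Z$ observed, by comparing the values of $\Phi$ at the two residual vectors. By the symmetry of $Z$, both error probabilities are at most $p_\Phi(A,\sqrt\gamma Z)$. Their sum is at least the integral of the minimum of the two likelihoods. Hence
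$$2p_\Phi(A,\sqrt\gamma Z)\ge\Prob\Big\{\sum_i\big[\phi(A_i+\sqrt\gamma Z_i)-\phi(A_i)\big]\le0\Big\}.$$
As in (\ref{taylor}), the sum equals $\sqrt\gamma\sum_i\phi'(A_i)Z_i+m\gamma(I/2+o_*(1))$. Given $\bA$, its first term is a centered Gaussian variable with variance $m\gamma(I+o_*(1))$. The claim follows from $\Prob\{Z\le-t\}=e^{-(1+o(1))t^2/2}$ as $t\to\infty$.
\end{proof}

\section{Proof of Main Results}\label{proofs}

We start with Theorem \ref{compare}, which is used in the proof of Theorem \ref{lower}.

\begin{proof}[Proof of Theorem \ref{compare}]
Take $m$ independent copies of the chain in Proposition \ref{ascend}. It has $n+2\le N$ steps. Each pair $(Y_{k-1},S_k)$ belongs to $\cT$, and
$$\Var[S_k]\ge\frac{2\Delta}{3(2n+1)}\ge\frac\Delta{3N}.$$
If $\Phi(\bV)\le\Phi(\bU)$, then $\Phi(\mathbf Y_k)\le\Phi(\mathbf Y_{k-1})$ for some $k$. The union bound gives the first inequality. The second follows from $p_\Phi(W,S)\le\cR(\Phi)/\Var[S]$.
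\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
Let $\pi_t$ be the projection of $\RR$ onto $[-t,t]$. Choose $\kappa$ with $1<2\kappa\sigma^2<\sqrt{1+\eta}$, and put $\psi(x)=\kappa(\pi_t(x)-\E\pi_t(A))$. For $t$ large enough,
$$c_0:=2\E[A\psi(A)]-1>0,\qquad \E\psi(A)^2<\frac{1+\eta}{4\sigma^2}.$$
If $A$ is bounded we take $t\ge\|A\|_\infty$, so that $\psi(A)=\kappa A$. Fix $\lambda>0$ with $\E\psi(A)^2<\lambda^2<(1+\eta)/(4\sigma^2)$. By the law of large numbers, $\Lambda=\lambda\sqrt m$ is admissible in Proposition \ref{descend} for large $m$. Below, $c_1,C_1,C_2,C_3$ depend only on $q,M,\eta$ and the distribution of $A$.

We first show that $\Phi$ prefers $U$ to $V$, where $V=W_s$ and $U=V-s\psi(A)+\sqrt sZ$. Put $Z^*=\pi_{2\sqrt{\log m}}(Z)$ and $U^*=V-s\psi(A)+\sqrt sZ^*$. Then $\Prob\{\bU^*\ne\bU\}\le2/m$. Both $U^*$ and $V$ have mean zero, and
$$|V-U^*|\le B:=s\|\psi\|_\infty+2\sqrt{s\log m},$$
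$$\Delta:=\Var[V]-\Var[U^*]=(1+c_0)s-3s^2\E\psi(A)^2-s\E(Z^*)^2 .$$
Since $\E(Z^*)^2\le1$ and $\|A\|_q<M$, there is $c_1\in(0,1)$ such that $s\log m\le c_1$ implies
$$c_0s/2\le\Delta\le(1+c_0)s,\qquad \|V\|_q+10B+4\sqrt\Delta\le M .$$
In that case $333(1+B^2/\Delta)\le C_1\log m$. Theorem \ref{compare}, applied to $U^*$ and $V$, gives
$$\Prob\{\Phi(\bV)\le\Phi(\bU)\}\le\frac2m+\frac{6C_1^2\,\cR(\Phi)\log^2m}{c_0s}.$$
The right side is at most $1/4$ if $m\ge16$ and $s\ge C_2\bar s$, where $C_2=48C_1^2/c_0$.

Let $K$ be the smallest even integer with $K\ge C_2\bar s/\gamma$, and put $s=K\gamma$. Then $C_2\bar s\le s\le(C_2+2)\bar s$. If the constant $C$ of the theorem is large enough, we also have $s\log m\le c_1$. So $\Prob\{\Phi(\bU)<\Phi(\bV)\}\ge3/4$, and Proposition \ref{descend} provides $u\in[s,2s]$ with
$$p_\Phi(W_u,\sqrt\gamma Z)\ge\frac1{2K}\exp\left\{-14-\frac{(\lambda\sqrt{m\gamma}+3)^2}2\right\}.$$
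Here $1/K\ge\gamma/((C_2+2)\bar s)$. The strict upper bound on $\lambda^2$ gives
$$\frac{(\lambda\sqrt{m\gamma}+3)^2}2\le(1+\eta)\frac{m\gamma}{8\sigma^2}+C_3 .$$
This proves (\ref{lowerbd}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{exact}]
Since $A\in\cW_m$, Lemma \ref{likelihood} gives the value without the constraint. It also gives the lower bound $m^{-\tau I/8-o(1)}$ in (\ref{exactbd}).

Fix $\eta\in(0,1)$ and let $\cR(\Phi)\le m^{-r}$. For large $m$ we have $\bar s\le2m^{-r}\log^2m$, so Theorem \ref{lower} applies. The noise $W_u$ it provides belongs to $\cW_m$ for large $m$, because $u\log m\to0$. Its failure probability is at least
$$m^{-(1-r)-(1+\eta)\tau/(8\sigma^2)-o(1)},$$
uniformly in $\Phi$. Letting $\eta\to0$ completes the lower bound.

For the upper bound, take $\Psi$ from Lemma \ref{likelihood} and $\epsilon=m^{-r}/2$. The noises in $\cW_m$ are uniformly sub-Gaussian, and their variances tend to $\sigma^2$ uniformly. By Proposition \ref{upper}, for large $m$ the criterion $\Phi_{\Psi,\epsilon}$ has risk at most $m^{-r}$. Its failure probability on $\cW_m$ is at most
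$$m^{-\tau I/8+o(1)}+m^{-(1-r)-(1-\eta)\tau/(8\sigma^2)+o(1)}.$$
Letting $\eta\to0$ proves (\ref{exactbd}). By the same proposition, (\ref{twostage}) has risk at most $m^{-r}$ and failure probability at most $m^{-\tau I/8+o(1)}+\exp\{-cm^{1-r}\}$ for some $c>0$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{confidence}]
Take $c>c_*$ and $\gamma=c\nu(\log m)/m$. For large $m$ the wrong hypothesis violates the assumed error bound. So $p_{\Phi_m}(W,\sqrt\gamma Z)\le m^{-\nu}$ whenever $\|W-A\|_q\le d$. This applies to the noise $W_u$ of Theorem \ref{lower}, since $u\to0$. Comparing exponents gives $\nu\le1-r+(1+\eta)c\nu/(8\sigma^2)$. Now let $\eta\to0$ and $c\to c_*$.
\end{proof}

\begin{proof}[Proof of Example \ref{clusters}]
The criterion is a strictly increasing function of $\Psi(e)=\sum_{i,j}\min\{(e_i-e_j)^2,1\}$. Condition on $\bA$, and let $m_1\ge m_2$ be the sizes of the two clusters. For large $m$, all the numbers $\sqrt u\,|Z_i'|$ and $\sqrt\gamma\,|Z_i|$ are at most $1/10$, except with probability at most $4m\exp\{-m^{r/2}/200\}$. On this event, residuals in the same cluster differ by less than $1$ and residuals in different clusters by more than $1$, for both hypotheses. Choose an orthonormal basis of the vectors with sum zero on each cluster. On the same event,
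$$\Psi(\bW+\sqrt\gamma\,\bZ)-\Psi(\bW)=2\sum_{k=1}^2m_k\sum_{l=1}^{m_k-1}\big(2\sqrt{u\gamma}\,g_{kl}z_{kl}+\gamma z_{kl}^2\big),$$
where the coordinates $g_{kl}$ of $\bZ'$ and $z_{kl}$ of $\bZ$ are independent standard Gaussian variables. For $0\le\mu\le1/(4u)$,
$$\E e^{-\mu(2\sqrt{u\gamma}\,Z'Z+\gamma Z^2)}=\big(1+2\gamma(\mu-2\mu^2u)\big)^{-1/2}\le1 .$$
Apply Markov's inequality with $\mu=m_k/(4um_1)$ in cluster $k$. The double sum is nonpositive with probability at most $(1+\gamma/(4u))^{-(m_1-1)/2}$. Since $m_1\ge m/2$ and $u\le m^{-r/2}$, the first claim follows.

The lower bound in the second claim follows from Theorem \ref{lower}, where now $W_u=(1-\kappa u)A+\sqrt uZ'$ and $u=O(m^{-r}\log^2m)$. The upper bound follows from Proposition \ref{upper} with this $\Psi$ and $\epsilon=m^{-r}/2$.
\end{proof}

\section{Conclusion and Discussion}

The consistency theorem of \cite{HFWZ} is obtained by making the MEE criterion approach least squares. We have shown that no choice of entropy, window or scaling rule within the class (\ref{alg}) avoids this. A convergence rate $m^{-r}$ under input-dependent noise forces the criterion to rank residuals by their variance, up to a small tolerance. Within that tolerance the shape of the noise can still be used. In the worst case over small perturbations of the noise, it improves the Gaussian failure probability by a factor of essentially $m^{1-r}$ and no more.

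The loss disappears when least squares first restricts the hypothesis space and a second criterion is minimized afterwards. This resembles the practice, reported in \cite{HFWZ}, of running MEE with a large $h$ before tuning smaller values. Theorem \ref{exact} shows that a staged procedure can achieve something that no single error criterion can.

Some questions remain. Our lower bounds use hypothesis spaces with two elements, which the framework of \cite{HFWZ} allows. We do not know whether the same price must be paid when guarantees are required only for convex hypothesis spaces. The factor $\log^2m$ in Theorem \ref{lower} comes from clipping a Gaussian variable and may be removable. Finally, the optimal criterion (\ref{rounded}) is discontinuous and randomized. It would be interesting to know whether a Parzen entropy with a residual-dependent scaling parameter can attain the exponent in (\ref{exactbd}).

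\begin{table}[ht]
\caption{Notation}
\begin{center}
\begin{tabular}{|l|l|}
\hline
notation & meaning\\ \hline
$\Phi,\Psi$ & error criteria\\ \hline
$(W,S)$ & problem with noise $W$ and signal $S$\\ \hline
$p_\Phi(W,S)$ & probability that the wrong hypothesis minimizes $\Phi$\\ \hline
$\cT$, $\cR(\Phi)$ & test problems and the largest expected error on them\\ \hline
$A$, $\sigma^2$, $I$ & reference noise, its variance and its Fisher information\\ \hline
$W_u$, $\cW_m$ & perturbations of $A$\\ \hline
$\gamma$ & variance of the Gaussian signal\\ \hline
$\hat v$, $\Phi_{\Psi,\epsilon}$ & sample variance and rounded criterion\\ \hline
\end{tabular}
\end{center}
\end{table}

\end{document}
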